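# Sharp iteration bounds for the modified αBB method and an application to inverse kinematics

Claude

*Autonomous unpublished manuscript*

**Abstract**

The modified αBB method of Eichfelder, Gerlach and Sumi represents all global minimizers of a function on an $n$-dimensional box, with tolerance $\varepsilon$ in value and $\delta$ in position. We determine, for fixed $n$, how much can be gained by recomputing $\alpha$ on every subbox. Suppose that the objective is of class $C^r$ and does not fall below its minimal value near the box, and that $\alpha$ is accurate up to $O(\omega^{r-2})$ on subboxes of width $\omega$. Then the method stops after $O(\delta^{-n}+\varepsilon^{-n/r}+\varepsilon^{-(n-1)/3})$ iterations. This is sharp in the worst case, and no other subdivision into boxes or convex perturbation of the objective improves the dependence on $\varepsilon$.

For a curved, nondegenerate $d$-dimensional manifold of minimizers and $\varepsilon\le\delta^2$, the usual Gerschgorin rules need $\Theta(\varepsilon^{-d/2})$ iterations, whereas eigenvalue bounds with error $O(\omega)$ need $\Theta(\delta^{-d}+\varepsilon^{-d/3})$. This case occurs, with $d=n-3$, for almost every target that an arm with $n\ge4$ revolute joints reaches strictly within its joint limits, provided that consecutive axes are distinct and the tool is off the last axis.

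**Key Words:** Global optimization, optimal solution set, αBB method, cluster problem, worst-case complexity, inverse kinematics

**Mathematics subject classifications:** 90C26, 90C60, 90C90

## 1 Introduction

In design problems the globally optimal solutions often form a continuum. A redundant robotic arm, for instance, reaches a given point with a whole manifold of joint settings [6]. A branch and bound method has to certify its lower bound along all of this set, so that its effort can grow like a power of the required accuracy.

The αBB method [1, 3, 15] obtains lower bounds by adding to the objective function a nonpositive convex quadratic, with a weight $\alpha$ large enough to make the sum convex. Eichfelder, Gerlach and Sumi [9] modified the method so that it returns a finite representation of the whole optimal solution set; see [18] for a related method. Their finiteness proof uses one global value of $\alpha$. In their experiments with non-isolated minimizers, however, recomputing $\alpha$ on each subbox reduces the number of iterations and the size of the output by large factors [9, Table 4].

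We ask whether this recomputation can change the *order* of the effort, and where the improvement ends. A global $\alpha$ gives the bound $O(\delta^{-n}+\varepsilon^{-n/2})$. For $C^r$ functions that do not fall below their minimal value near the box, we show that sufficiently accurate local parameters replace the exponent $n/2$ by exactly
$$\max\left\{\frac nr,\ \frac{n-1}{3}\right\}.$$
The first number is also the exponent of the information complexity of global optimization on $C^r$ [16], although we count convex subproblems and not function values. Thus a method based on Hessians profits from higher smoothness. The second number is a barrier for all convex perturbations on axis-parallel boxes, and it is caused by curvature of the solution set. For $n\ge4$ an explicit rule attains it. In contrast, we show that the four Gerschgorin implementations of [9] all have the same order on curved nondegenerate solution manifolds.

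The closest earlier work concerns the cluster problem [7, 14, 17], where the number of boxes near a minimizer is estimated from the convergence order of the bounds. For αBB this order is two [5], and local parameters can make the relaxation exact near a nondegenerate isolated minimizer, see [8]. Dym [8] uses the semidefiniteness of the Hessian at minimizers to construct a related method of order three. We use the same observation, in a localized form, in Lemma 3.2(ii). On its own, order three yields the worst-case exponent $n/3$. To go below it we show that the boxes that still need refinement are only as numerous as those along a hypersurface. For this we borrow the local scale function of Fefferman and Phong [11] and use a one-dimensional estimate in the spirit of the higher order Glaeser inequalities of [12]. Nearly matching instance-dependent bounds for the different setting of black-box Lipschitz optimization are given in [4].

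Section 2 recalls the method and introduces the parameter rules. Section 3 contains the upper bound, the lower bounds and the results for manifolds of minimizers. Section 4 treats robotic arms, and Section 5 lists some open questions.

## 2 Preliminaries

A box $X=[l(X),u(X)]\subset\mathbb R^n$ is a product of compact intervals. Its width is $\omega(X):=|u(X)-l(X)|$, where $|\cdot|$ is the Euclidean norm. We fix a box $X^0$ with nonempty interior and consider $f\in C^2(\mathbb R^n,\mathbb R)$ with
$$f^*:=\min_{x\in X^0}f(x),\qquad S:=\operatorname*{argmin}_{x\in X^0}f(x).$$
Throughout, $\varepsilon,\delta\in(0,1]$. The letters $c,C$ denote positive constants which may change from line to line and never depend on $\varepsilon$ or $\delta$. We write $a\asymp b$ if $cb\le a\le Cb$.

**Definition 2.1** ([9]). A finite set $A\subset X^0$ is *$(\varepsilon,\delta)$-minimal* if $f\le f^*+\varepsilon$ on $A$ and every point of $S$ is within distance $\delta$ of $A$.

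Boxes are bisected across their first longest edge. Let $\mathcal B$ be the set of all boxes obtained from $X^0$ in this way. The $2^j$ boxes of level $j$ form a grid and have a common width $\omega_j$. The ratio of the longest to the shortest edge never exceeds the maximum of $2$ and its initial value. Hence $\omega_j\asymp2^{-j/n}$, all edges at level $j$ have length at least $c\,\omega_j$, and the vectors $u(X)-l(X)$, $X\in\mathcal B$, take only finitely many directions.

A *rule* for $f$ assigns to each $X\in\mathcal B$ numbers $\alpha_i(X)\ge0$ such that
$$\Phi_X(x):=f(x)+\sum_{i=1}^n\alpha_i(X)\,(l(X)_i-x_i)(u(X)_i-x_i)$$
is convex on $X$. We put $\alpha(X):=\max_i\alpha_i(X)$ and always assume that $\alpha$ is bounded on $\mathcal B$. On $X$ we have
$$0\le f-\Phi_X\le\tfrac14\alpha(X)\,\omega(X)^2. \tag{1}$$
The smallest valid common value of the $\alpha_i(X)$ is, by [15],
$$\alpha^*(X):=\max\Big\{0,\ -\tfrac12\min_{x\in X}\lambda_{\min}(\nabla^2f(x))\Big\}.$$

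**Definition 2.2.**

(a) Let $r\ge2$ be an integer. A rule has *order $r$* with constant $K\ge1$ if
$$\alpha(X)\le K\big(\alpha^*(X)+\omega(X)^{r-2}\big)\quad\text{for all }X\in\mathcal B.$$

(b) A rule is a *Gerschgorin rule* if there is a finite set $\Sigma\subset(0,\infty)^n$ such that for each $X\in\mathcal B$ some $s\in\Sigma$ satisfies
$$2\alpha_i(X)\ge\sum_{j\ne i}|\nabla^2f(x)_{ij}|\frac{s_j}{s_i}-\nabla^2f(x)_{ii}\quad\text{for all }x\in X\text{ and all }i. \tag{2}$$

The four implementations in [9, Section 3.2] use $s=(1,\dots,1)$ or $s=u(X)-l(X)$. With inclusion isotonic interval Hessians they are therefore Gerschgorin rules.

**Example 2.3.**

(a) Every rule has order 2. The exact rule $\alpha_i=\alpha^*$ has every order.

(b) Suppose that the entries of an interval Hessian over $X$ have widths at most $C\omega(X)$. Then all its members are within $C\omega(X)$ of a true Hessian. So the rule based on its smallest eigenvalue, which can be computed by the method of Hertz [13], has order 3.

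(c) Let $f\in C^4$ with $\|D^4f\|\le L$ on $X^0$. The *vertex rule*
$$\alpha_i(X):=\max\Big\{0,\ \frac L{16}\,\omega(X)^2-\frac12\min_{y\text{ vertex of }X}\lambda_{\min}(\nabla^2f(y))\Big\} \tag{3}$$
has order 4. It is valid because, for every unit vector $w$, the function $w^\top\nabla^2f(x)w-\frac L2|x-\operatorname{mid}(X)|^2$ is concave on $X$ and so attains its minimum at a vertex.

Let $x(X)$ be a minimizer of $\Phi_X$ over $X$ and let $\mu(X)$ be the minimal value. We assume that both are computed exactly. The following is a condensed form of [9, Algorithm 1]. Ties may be broken arbitrarily.

**Algorithm 1 (The modified αBB method).** Start with $\mathcal L=\{X^0\}$, $X^\star=X^0$, $A=\emptyset$ and $v_{\rm act}=v_{\rm glob}=\infty$.

1. Remove $X^\star$ from $\mathcal L$ and bisect it. Treat the halves $X$ in turn. If $\mu(X)\le v_{\rm glob}$, add $X$ to $\mathcal L$. If in addition $f(x(X))\le v_{\rm act}$, set $x_{\rm act}:=x(X)$, $v_{\rm act}:=f(x_{\rm act})$ and $v_{\rm glob}:=\min\{v_{\rm glob},v_{\rm act}\}$, and discard all $Y\in\mathcal L$ with $\mu(Y)>v_{\rm glob}$.
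2. If $\mathcal L=\emptyset$, return $A$. Otherwise let $X^\star$ minimize $\mu$ over $\mathcal L$. If $v_{\rm act}-\mu(X^\star)>\varepsilon/2$, go to Step 1.
3. If some boxes of $\mathcal L$ contain $x_{\rm act}$ and have width at most $\delta$, remove all of them and add $x_{\rm act}$ to $A$. If a remaining box contains $x_{\rm act}$, call it $X^\star$ and go to Step 1.
4. If $\mathcal L\neq\emptyset$, let $x_{\rm act}$ minimize $f$ among the points $x(X)$, $X\in\mathcal L$, and set $v_{\rm act}:=f(x_{\rm act})$. Go to Step 2.

We denote by $N$ the number of iterations, that is, of executions of Step 1, and by $\mathcal R$ the family of boxes removed in Step 3. Further, we put
$$F:=f-f^*+\varepsilon,\qquad m(X):=\min_{x\in X}F(x)\ge\varepsilon,$$
and call $X\in\mathcal B$ *critical* if $m(X)\le\alpha(X)\,\omega(X)^2$. The next lemma adapts the arguments of [9, Section 3.1].

**Lemma 2.4.** *For every rule the following holds.*

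(i) *If a box $X\ne X^0$ is bisected, then it is critical, or it satisfies $\omega(X)>\delta$ and $m(X)\le2\varepsilon$.*

(ii) *The algorithm terminates with an $(\varepsilon,\delta)$-minimal set $A$. The family $\mathcal R$ covers $S$, every $X\in\mathcal R$ satisfies $\mu(X)\ge f^*-\varepsilon$, and*
$$2^{-n}|\mathcal R|\le|A|\le N+1. \tag{4}$$

*Proof.* From the end of the first iteration on, every $X\in\mathcal L$ satisfies $\mu(X)\le v_{\rm glob}$ and $v_{\rm act}\le f(x(X))$. Since $v_{\rm glob}\ge f^*$, a box meeting $S$ is never rejected or discarded in Step 1.

Until Step 3 is first reached, $\mathcal L$ thus covers $S$, so that $\mu(X^\star)\le f^*$ in Step 2. When Step 3 is first reached we have $v_{\rm glob}=v_{\rm act}\le f^*+\varepsilon/2$, and $v_{\rm glob}$ never increases. Hence every box selected in Step 2 or 3 satisfies $\mu(X^\star)\le f^*+\varepsilon/2$.

(i) Put $a:=\alpha(X)\omega(X)^2$. By (1), $m(X)\le\frac32\varepsilon+\frac14a$. If $a>2\varepsilon$, then $X$ is critical. Otherwise $m(X)\le2\varepsilon$ and
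$$v_{\rm act}-\mu(X)\le f(x(X))-\mu(X)\le\varepsilon/2.$$
In this case $X$ was passed to Step 1 by Step 3, so $\omega(X)>\delta$.

(ii) Since $\alpha$ is bounded, (i) allows only finitely many bisections. After Step 4 the point $x_{\rm act}$ lies in a box of $\mathcal L$, unless $\mathcal L$ is empty, so the next pass removes or bisects a box. Thus the algorithm terminates, and $\mathcal R$ covers $S$.

In Step 3 we have $f^*\le f(x_{\rm act})\le\min_{\mathcal L}\mu+\varepsilon/2\le f^*+\varepsilon$. This gives the $(\varepsilon,\delta)$-minimality and the bound on $\mu$. The boxes of $\mathcal R$ are among the $N+1$ leaves of the bisection tree. Each contains a point of $A$, and a point lies in at most $2^n$ leaves. Finally, each insertion into $A$ removes at least one box. This proves (4). □

## 3 The complexity of the modified αBB method

Fix $\sigma,L>0$ and an integer $r\ge2$, and let $U$ be the closed $\sigma$-neighborhood of $X^0$. Let $\mathcal F_r$ be the set of all $f\in C^r(\mathbb R^n,\mathbb R)$ with $\|D^jf\|\le L$ on $U$ for $1\le j\le r$. Here $\|D^jf(x)\|$ is the norm of the symmetric multilinear form, which equals the maximum of $|\partial_v^jf(x)|$ over unit vectors $v$. We will use the condition
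$$f\ge f^*\quad\text{on }U. \tag{H}$$
It holds for some $\sigma>0$ if $S\subset\operatorname{int}X^0$. It holds for every $\sigma$ if $f$ is a sum of squares with $f^*=0$.

In Subsections 3.1 and 3.2 the constants depend only on $X^0,r,\sigma,L$ and $K$.

### 3.1 The upper bound

For the next two lemmas let $r\ge3$ and $f\in\mathcal F_r$, and let the rule have order $r$. For $z\in X^0$ define
$$R=R(z):=\max_{0\le j\le r-1}\|D^jF(z)\|^{1/(r-j)}.$$
Then $\varepsilon^{1/r}\le R\le C$. Let $B(z)$ be the closed ball of radius $\theta R$ around $z$. For small $\theta\in(0,1)$ it lies in $U$, and Taylor's formula gives $\|D^jF(x)-D^jF(z)\|\le C\theta R^{r-j}$ on it for $j<r$. We fix $\theta$ so small that, on $B(z)$,
$$\|D^jF(x)-D^jF(z)\|\le\tfrac14R^{r-j}\quad(0\le j<r),\qquad\|D^jF(x)\|\le CR^{r-j}\quad(0\le j\le r). \tag{5}$$

**Lemma 3.1.** *For all $z\in X^0$ and $t>0$,*
$$\operatorname{vol}\{x\in B(z):\ |F(x)|\le t\,|\nabla F(x)|\}\le C\,t\,R(z)^{n-1}.$$

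*Proof.* Choose $j<r$ with $\|D^jF(z)\|=R^{r-j}$. Then $|\partial_v^jF(z)|\ge\frac12R^{r-j}$ for all unit vectors $v$ in a spherical cap whose radius depends only on $r$. In this cap choose $v_1,\dots,v_n$ such that $|\xi|\le C\max_k|\xi\cdot v_k|$ for all $\xi\in\mathbb R^n$.

Let $\varphi$ be the restriction of $F$ to a chord of $B(z)$ in one of these directions, parametrized by arc length. By Fubini's theorem it suffices to show that $\{|\varphi|\le t|\varphi'|\}$ has length at most $Ct$ for every $t>0$.

By (5), $|\varphi^{(j)}|\ge\frac14R^{r-j}$. Let $Z$ consist of the endpoints of the chord and the zeros of $\varphi,\dots,\varphi^{(j-1)}$. Rolle's theorem gives $|Z|\le2+j(j+1)/2$. We claim that, for $i=j,j-1,\dots,0$,
$$|\varphi^{(i+1)}(y)|\le C_i\,\frac{|\varphi^{(i)}(y)|}{\operatorname{dist}(y,Z)}\qquad(y\notin Z). \tag{6}$$
For $i=j$ this follows from (5), as $\operatorname{dist}(y,Z)\le R$.

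Assume (6) for some $i\ge1$. Fix $y\notin Z$, and put $\Delta:=\operatorname{dist}(y,Z)$ and $J:=[y-\Delta/2,y+\Delta/2]$. On $J$ the derivative of $\log|\varphi^{(i)}|$ is at most $2C_i/\Delta$ in absolute value. So $\varphi^{(i)}$ has constant sign on $J$, and $|\varphi^{(i)}|\ge e^{-C_i}|\varphi^{(i)}(y)|$ there. The function $\varphi^{(i-1)}$ has no zero in $J$. Moving from $y$ in the direction in which its absolute value decreases, we obtain
$$|\varphi^{(i-1)}(y)|\ge\tfrac12\Delta\,e^{-C_i}|\varphi^{(i)}(y)|.$$
This is (6) for $i-1$.

By (6) with $i=0$, the set $\{|\varphi|\le t|\varphi'|\}$ lies within distance $C_0t$ of $Z$, which proves the lemma. □

**Lemma 3.2.** *There is a constant $c_1\in(0,1)$ such that every critical box $X$ with $h:=\omega(X)\le c_1\varepsilon^{1/r}$ has the following properties.*

(i) *The inequality $F\le Ch|\nabla F|$ holds on a subset of $X$ of volume at least $c\,h^n$.*

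(ii) *If $z\in X^0$ and $\operatorname{dist}(z,X)\le\theta R(z)/2$, then $X\subset B(z)$ and*
$$\varepsilon\le C\,h^kR(z)^{r-k},$$
*where $k=3$ if (H) holds and $k=2$ otherwise.*

*Proof.* Write $m=m(X)$. The constants below do not depend on $c_1$. We have $h^r\le c_1^rm$ and $m\le K\alpha^*(X)h^2+Kh^r$. For small $c_1$ it follows that
$$m\le2K\alpha^*(X)\,h^2. \tag{7}$$

(i) Let $Q$ be the Taylor polynomial of degree $r-2$ of the vector field $\nabla F$ at the midpoint of $X$, and let $G:=\max_X|Q|$. On $X$ we have
$$|\nabla F-Q|\le Ch^{r-1},\qquad\|\nabla^2F-DQ\|\le Ch^{r-2},\qquad\|DQ\|\le CG/h.$$
The last estimate follows by rescaling $X$ to the unit cube, since all norms on polynomials of bounded degree are equivalent.

Now (7) gives $m\le C(hG+h^r)$. For small $c_1$ we conclude first that $m\le ChG$, and then that $|\nabla F-Q|\le Cc_1^r\,m/h\le G/4$. In particular,
$$\max_XF\le m+2hG\le ChG.$$
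At all points of $X$ within distance $ch$ of a maximizer of $|Q|$ we have $|Q|\ge G/2$, and hence $|\nabla F|\ge G/4$. These points form the required subset.

(ii) Let $t:=2\sqrt K\,h$. Since $h\le c_1R$, the $t$-neighborhood of $X$ lies in $B(z)$ for small $c_1$. By (5), $\alpha^*(X)\le CR^{r-2}$, so (7) proves the assertion with $k=2$.

Assume (H), and let $y\in X$ satisfy $F(y)=m$. For every unit vector $v$, (5) gives
$$0\le F(y+tv)+F(y-tv)\le2m+t^2\,v^\top\nabla^2f(y)v+CR^{r-3}t^3.$$
The Hessian varies by at most $CR^{r-3}h$ on $X$. Therefore $\alpha^*(X)\le m/t^2+CR^{r-3}h$. Inserting this into (7) yields $m\le m/2+CR^{r-3}h^3$, and the assertion follows from $m\ge\varepsilon$. □

**Theorem 3.3.** *Let $r\ge2$ and $f\in\mathcal F_r$, and let Algorithm 1 use a rule of order $r$ with constant $K$. If (H) holds, then*
$$N\le C\big(\delta^{-n}+\varepsilon^{-n/r}+\varepsilon^{-(n-1)/3}\big). \tag{8}$$
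*Without (H), the same bound holds with $(n-1)/2$ in place of $(n-1)/3$.*

*Proof.* For each $h>0$, at most $Ch^{-n}$ boxes of $\mathcal B$ have width at least $h$. By Lemma 2.4(i) it therefore suffices to count the critical boxes. If $r=2$, they have width at least $c\sqrt\varepsilon$, which settles this case.

Let $r\ge3$, let $k$ be as in Lemma 3.2, and put $\kappa:=\max\{n/r,(n-1)/k\}$. At most $C\varepsilon^{-n/r}$ boxes have width larger than $c_1\varepsilon^{1/r}$. We call the other critical boxes *small*.

Apply the Vitali covering lemma [10] to the balls of radius $\theta R(z)/10$ around the points $z\in X^0$. We obtain centers $z_\nu$, with $R_\nu:=R(z_\nu)$, whose balls are disjoint, while the balls $B'_\nu$ of radius $\theta R_\nu/2$ cover $X^0$. The disjoint balls lie in $U$, so
$$\sum_\nu R_\nu^n\le C. \tag{9}$$

Consider the small critical boxes of one level, of width $h$, that meet $B'_\nu$. They lie in $B(z_\nu)$ and have disjoint interiors. By Lemma 3.2(i) and Lemma 3.1, their number is at most $C(R_\nu/h)^{n-1}$. By Lemma 3.2(ii), such boxes exist only if
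$$1\le R_\nu/h\le C\,(R_\nu^r/\varepsilon)^{1/k}.$$
Summation over the levels gives at most $C(R_\nu^r/\varepsilon)^{(n-1)/k}$ boxes if $n\ge2$, and at most $C(1+\log(R_\nu^r/\varepsilon))$ boxes if $n=1$.

Since $R_\nu^r\ge\varepsilon$, both numbers are at most $C(R_\nu^r/\varepsilon)^\kappa$. Since $r\kappa\ge n$ and $R_\nu\le C$, this is at most $CR_\nu^n\varepsilon^{-\kappa}$. By (9) there are at most $C\varepsilon^{-\kappa}$ small critical boxes. □

### 3.2 Lower bounds for all convex perturbations

We call an arbitrary box $X\subset X^0$ *$\varepsilon$-certified* if there is a convex function $q\le0$ on $X$ such that $f+q$ is convex and $f+q\ge f^*-\varepsilon$ on $X$. This covers every choice of the $\alpha_i$, as well as the exponential perturbations of [2]. By Lemma 2.4, $\mathcal R$ is a cover of $S$ by $\varepsilon$-certified boxes. For $p\in X$ we write
$$\tau_i(p,X):=\min\{p_i-l(X)_i,\ u(X)_i-p_i\}.$$

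**Lemma 3.4.** *Let $X$ be $\varepsilon$-certified and $p\in S\cap X$. If $p\pm w\in X$ and $p+w\pm v\in X$, then*
$$f(p+w+v)-2f(p+w)+f(p+w-v)\ge-4\varepsilon. \tag{10}$$

*Proof.* From $f(p)=f^*$ we get $q(p)\ge-\varepsilon$. Hence $q(p+w)\ge2q(p)-q(p-w)\ge-2\varepsilon$. As $q\le0$, the second difference of $q$ at $p+w$ with step $v$ is at most $4\varepsilon$. The second difference of $f+q$ is nonnegative. □

**Theorem 3.5.** *For every $\varepsilon\in(0,1]$ there is an $f\in\mathcal F_r$ satisfying (H) such that every cover of $S$ by $\varepsilon$-certified boxes has at least*
$$c\,\varepsilon^{-\max\{n/r,\,(n-1)/3\}}$$
*members. Moreover, (8) is sharp up to a constant factor for all $\varepsilon,\delta\in(0,1]$, whichever rule is used.*

*Proof.* A cover has at least one member, so we may assume that $\varepsilon$ is small. We give one example for each exponent. In both, $b>0$ is a constant so small that $f\in\mathcal F_r$, and (H) holds because $f\ge0=f^*$.

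First let $\eta:=(3\varepsilon/b)^{1/r}\le1$ and
$$f(x):=b\,\eta^r\sum_{i=1}^n\sin^2\frac{x_i-l(X^0)_i}{\eta}.$$
Then $S$ is a grid of mesh $\pi\eta$ with at least $c\,\varepsilon^{-n/r}$ points. Let $X$ be $\varepsilon$-certified and $p\in S\cap X$. If $\tau_i(p,X)\ge\pi\eta$, the choice $v=w=\frac\pi2\eta\,e_i$ makes the left-hand side of (10) equal to $-6\varepsilon$, which is impossible. So each coordinate of $p$ can take at most two values, and $X$ contains at most $2^n$ points of $S$.

Next let $n\ge2$. After a translation, $X^0$ contains a ball of radius $a>0$ around the origin. Let
$$f(x):=b\,(|x|^2-a^2)^2,\qquad S_0:=\{p\in S:\ p_i\ge a/(2\sqrt n)\text{ for all }i\}.$$
Let $X$ be $\varepsilon$-certified and $p\in S_0\cap X$. Suppose that $\tau_i(p,X)\ge2t$ and $\tau_j(p,X)\ge2t$ for two different indices. Let $w$ be the unit vector opposite to $p_ie_i+p_je_j$, and let $v$ be a unit vector orthogonal to $w$ in the span of $e_i,e_j$. The point $y:=p+tw$ satisfies $y\cdot v=0$ and $|y|^2-a^2\le t^2-ta/\sqrt n$. Hence
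$$f(y+tv)-2f(y)+f(y-tv)=4b(|y|^2-a^2)t^2+2bt^4\le-\frac{4ab}{\sqrt n}\,t^3+6bt^4.$$
For $t=C\varepsilon^{1/3}$ with a suitable $C$, this contradicts Lemma 3.4.

Thus $\tau_i(p,X)<2t$ for at least $n-1$ indices $i$. The set $S_0$ is a Lipschitz graph over any $n-1$ of the coordinates. So $S_0\cap X$ has surface measure at most $Ct^{n-1}$, and at least $c\,\varepsilon^{-(n-1)/3}$ boxes are needed.

By (4) these bounds carry over to $|A|$ and $N$. Finally, for constant $f$ every $(\varepsilon,\delta)$-minimal set has at least $c\,\delta^{-n}$ points. □

**Remark 3.6.**

(i) For $n\ge4$ we have $n/4\le(n-1)/3$. Under (H), the vertex rule (3) then needs $O(\delta^{-n}+\varepsilon^{-(n-1)/3})$ iterations on $\mathcal F_4$. No convex perturbation achieves a smaller exponent of $1/\varepsilon$, even for one fixed quartic polynomial.

(ii) Condition (H) cannot be omitted from (8). For $f(x)=-x_n^2$ on $[0,1]^n$, the exact rule is $\alpha_i=1$ and $S$ is a facet. If $X\in\mathcal R$ and $p\in S\cap X$, then $\Phi_X(p)\ge f^*-\varepsilon$ forces $\tau_i(p,X)\le\sqrt\varepsilon$ for all $i$. Hence $N\ge c\,\varepsilon^{-(n-1)/2}$.

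### 3.3 Manifolds of minimizers

We now determine the order of $N$ and $|A|$ for individual functions. From here on the constants may depend on $f$ and on the rule.

**Assumption 3.7.** The function $f$ is of class $C^4$, and $S=M\cap X^0$ for an embedded $C^4$ submanifold $M\subset\mathbb R^n$ without boundary, of dimension $d\in\{1,\dots,n-1\}$. At every $p\in M$ we have $f(p)=f^*$ and $\nabla f(p)=0$, and $\nabla^2f(p)$ is positive semidefinite with kernel equal to the tangent space $T_p$.

Let $\mathrm{II}_p$ be the second fundamental form of $M$. Thus $\mathrm{II}_p(v,v)$ is the normal component of $\gamma''(0)$ for a curve $\gamma$ in $M$ with $\gamma(0)=p$ and $\gamma'(0)=v$. We call $M$ *curved* if $\mathrm{II}_p\neq0$ for some $p\in M\cap\operatorname{int}X^0$, and *flat* if $\mathrm{II}$ vanishes on all of $M$. Differentiating $\nabla f(\gamma(t))=0$ twice gives
$$D^3f(p)[v,v,w]=-w^\top\nabla^2f(p)\,\mathrm{II}_p(v,v)\qquad(v\in T_p,\ w\in\mathbb R^n). \tag{11}$$
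A *patch* is a subset of $S$ that corresponds to a closed ball in a chart of $M$.

**Lemma 3.8.** *Let $M_0$ be a patch, and let $I$ be a set of indices $i$ for which the differential of $x_i|_M$ vanishes nowhere on $M_0$. Let $t>0$ be small. Suppose that for all $X\in\mathcal R$ and $p\in M_0\cap X$ there is an $i\in I$ with $\tau_i(p,X)\le t$. Then $|\mathcal R|\ge c\,t^{-d}$.*

*Proof.* For $i\in I$ the set $\{p\in M_0:|p_i-a|\le t\}$ has $d$-dimensional measure at most $Ct$, uniformly in $a\in\mathbb R$. Let $\Lambda$ be a large constant, and let $j$ be the last level with $\omega_j\ge\Lambda t$. The facets of all boxes of level at most $j$ lie in at most $C/(\Lambda t)$ hyperplanes. So the boxes of $\mathcal R$ of these levels cover a part of $M_0$ of measure at most $C/\Lambda$. We fix $\Lambda$ so that this is at most half the measure of $M_0$. Each of the other boxes has width less than $\Lambda t$ and covers measure at most $Ct^d$. □

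**Theorem 3.9.** *Let Assumption 3.7 hold, and let $0<\varepsilon\le\delta^2\le1$.*

(i) *If $M$ is curved, every Gerschgorin rule gives $N\asymp|A|\asymp\varepsilon^{-d/2}$.*

(ii) *If $M$ is curved, every rule of order 3 gives $N\asymp|A|\asymp\delta^{-d}+\varepsilon^{-d/3}$. The lower bound holds for every rule.*

(iii) *If $M$ is flat, every rule of order 4 gives $N\le C(\delta^{-d}+\varepsilon^{-d/4})$.*

*Proof.* By (4) it suffices to bound $N$ from above, and $|A|$ or $|\mathcal R|$ from below.

*Upper bounds.* Near $S$ we apply Taylor's formula along the normals of $M$, and away from $S$ we use compactness. This gives a compact set $M'\subset M$ with
$$f(x)-f^*\ge c\,\operatorname{dist}(x,M')^2\qquad(x\in X^0).$$
Let $X\ne X^0$ be a bisected box of width $h$. Lemma 2.4(i) and $\varepsilon\le\delta^2$ give $m(X)\le Ch^2$. Hence $X$ lies within distance $Ch$ of a point $p\in M'$. It follows that at most $C\omega_j^{-d}$ boxes of level $j$ are bisected.

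Since $\nabla^2f(p)$ is positive semidefinite, we have $\alpha^*(X)\le Ch$. If $M$ is flat, (11) shows that for $x\in X$, $v\in T_p$ and $w\perp T_p$,
$$(v+w)^\top\nabla^2f(x)(v+w)\ge c|w|^2-Ch\big(|v||w|+|w|^2\big)-Ch^2|v|^2\ge-Ch^2|v+w|^2.$$
In that case $\alpha^*(X)\le Ch^2$.

If $X$ is critical, we thus have $\varepsilon\le\alpha(X)h^2\le Ch^k$, with $k=2,3,4$ in the cases (i), (ii), (iii), respectively. Otherwise $h>\delta$. Summation over the levels gives $N\le C(\delta^{-d}+\varepsilon^{-d/k})$. In case (i) the first term is at most the second.

*Choice of a piece of $M$.* For the lower bounds in terms of $\varepsilon$ we may assume that $\varepsilon$ is small. Choose a nonempty, connected, relatively open set $M_1\subset M\cap\operatorname{int}X^0$ on which $\mathrm{II}\ne0$. After shrinking it at most $n$ times, each coordinate function is either constant on $M_1$ or has a nowhere vanishing differential there. Let $I$ be the set of indices of the second kind, and let $\mathbb R^I:=\operatorname{span}\{e_i:i\in I\}$. For $p\in M_1$, this space contains $T_p$ and all values of $\mathrm{II}_p$.

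*Lower bound in (ii).* Fix a patch $M_0\subset M_1$. The balls of radius $\delta$ around the points of $A$ cover it, so $|A|\ge c\,\delta^{-d}$.

For $p\in M_0$ choose a unit vector $v\in T_p$ with $|\mathrm{II}_p(v,v)|\ge c$, and let $w$ be the unit vector in the direction of $\mathrm{II}_p(v,v)$. By (11) and compactness, $D^3f(p)[v,v,w]\le-c$. Since $\nabla^2f(p)v=0$, Taylor's formula gives
$$f(p+tw+tv)-2f(p+tw)+f(p+tw-tv)\le-ct^3+Ct^4.$$
For $t=C\varepsilon^{1/3}$ with a suitable $C$, the right-hand side is less than $-4\varepsilon$. As $v,w\in\mathbb R^I$, Lemma 3.4 shows that every $X\in\mathcal R$ containing $p$ has $\tau_i(p,X)<2t$ for some $i\in I$. Lemma 3.8 yields $|\mathcal R|\ge c\,\varepsilon^{-d/3}$.

*Lower bound in (i).* Call $p\in M_1$ *dominant* if for some $s\in\Sigma$ the matrix $H:=\nabla^2f(p)$ satisfies
$$H_{ii}s_i\ge\sum_{j\ne i}|H_{ij}|s_j\quad\text{for all }i\in I.$$
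For such a point put $G:=(s_iH_{ij}s_j)_{i,j\in I}$. With all indices ranging over $I$,
$$y^\top Gy=\sum_i\Big(G_{ii}-\sum_{j\ne i}|G_{ij}|\Big)y_i^2+\sum_{i<j}|G_{ij}|\,\big(y_i+\operatorname{sgn}(G_{ij})\,y_j\big)^2,$$
and all coefficients are nonnegative. The zero set of this form is therefore defined by equations of the types $y_i=0$ and $y_i=\pm y_j$. Hence $T_p=\{v\in\mathbb R^I:v^\top Hv=0\}$ belongs to a finite family of subspaces that depends only on $I$ and $\Sigma$.

If all points of $M_1$ were dominant, the continuous map $p\mapsto T_p$ would be constant on $M_1$, contradicting $\mathrm{II}\ne0$. So some point of $M_1$ is not dominant. By continuity and (2), there is a patch $M_0\subset M_1$ around it such that every $X\in\mathcal B$ meeting $M_0$ has $\alpha_i(X)\ge c$ for some $i\in I$. For $X\in\mathcal R$ and $p\in M_0\cap X$ this index satisfies
$$-\varepsilon\le\Phi_X(p)-f^*\le-c\,\tau_i(p,X)^2.$$
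Lemma 3.8 with $t=C\sqrt\varepsilon$ yields $|\mathcal R|\ge c\,\varepsilon^{-d/2}$. □

**Example 3.10.** The problems Test01 and Test02 of [9] satisfy Assumption 3.7, with $M$ an ellipse and a hyperbola. For fixed $\delta$, all four implementations of [9] need $\Theta(\varepsilon^{-1/2})$ iterations and return $\Theta(\varepsilon^{-1/2})$ points. The gain of the local implementations in [9, Table 4] is therefore bounded as $\varepsilon\to0$. With the rules of Example 2.3(b) and (c), both quantities become $\Theta(\varepsilon^{-1/3})$.

## 4 An application to robot design

Consider an arm with $n\ge4$ revolute joints and sections of fixed length. In the setting $x=0$, let the joint axes be the oriented lines $\ell_1,\dots,\ell_n\subset\mathbb R^3$, and let $y_0$ be the position of the tool. If $G_i(t)$ is the rotation about $\ell_i$ by the angle $t$, the position of the tool in the setting $x$ is
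$$g(x)=G_1(x_1)\circ\dots\circ G_n(x_n)\,(y_0).$$
The map $g$ is analytic and $2\pi$-periodic in each variable. As in [9], the settings within the joint limits $X^0$ that reach a target $P\in\mathbb R^3$ are computed by minimizing
$$f(x):=|g(x)-P|^2.$$

We call the arm *proper* if no two consecutive axes coincide as sets and $y_0\notin\ell_n$. We show that this condition suffices for the solution manifold to be curved for almost every target.

**Lemma 4.1.** *If the arm is proper and $v\in\mathbb R^n\setminus\{0\}$, then $x\mapsto Dg(x)v$ does not vanish identically.*

*Proof.* Let $\ell_i(x)$ be the position of the $i$-th axis in the setting $x$. Let $\xi_i(x;\cdot)$ be the velocity field on $\mathbb R^3$ of the rotation about $\ell_i(x)$ with unit angular speed. Both depend only on $x_1,\dots,x_{i-1}$, and $\partial_ig(x)=\xi_i(x;g(x))$.

Suppose that $Dg(x)v=0$ for all $x$. The field $\xi:=\sum_iv_i\xi_i(x;\cdot)$ has the form $y\mapsto a\times y+b$. It does not depend on $x_n$, and it vanishes at $g(x)$. As $x_n$ varies, $g(x)$ traces a circle of positive radius. A field of this form with three non-collinear zeros is zero. So $\xi=0$ for all $x$.

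Let $k$ be the largest index with $v_k\ne0$. Then $k\ge2$, and $\xi_k=-\sum_{i<k}(v_i/v_k)\xi_i$ does not depend on $x_{k-1}$. Its zero set $\ell_k(x)$ is therefore invariant under all rotations about $\ell_{k-1}(x)$. This forces the two axes to coincide, a contradiction. □

**Theorem 4.2.** *Let the arm be proper. For Lebesgue almost every $P\in g(\operatorname{int}X^0)$, the function $f$ satisfies Assumption 3.7 with $d=n-3$ and a curved manifold $M$. For such $P$ and $0<\varepsilon\le\delta^2\le1$,*
$$N\asymp|A|\asymp\begin{cases}\varepsilon^{-(n-3)/2}&\text{for every Gerschgorin rule},\\[2pt]\delta^{-(n-3)}+\varepsilon^{-(n-3)/3}&\text{for every rule of order }3,\end{cases}$$
*and no rule improves on the second order of growth.*

*Proof.* By Lemma 4.1 and analyticity, the set
$$E:=\bigcup_{v\in\mathbb Z^n\setminus\{0\}}\{x\in\mathbb R^n:\ Dg(x)v=0\}$$
has Lebesgue measure zero. By the coarea formula [10], $g^{-1}(P)\cap E$ has $(n-3)$-dimensional measure zero for almost every $P$. By Sard's theorem, almost every $P$ is a regular value of $g$. Fix $P\in g(\operatorname{int}X^0)$ with both properties.

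Then $M:=g^{-1}(P)$ is an analytic manifold of dimension $n-3$, and $\nabla^2f=2\,Dg^\top Dg$ on $M$. So Assumption 3.7 holds.

Suppose that $M$ is not curved, and take $p\in M\cap\operatorname{int}X^0$. Near $p$ the manifold coincides with $p+T_p$. By analyticity, $g=P$ on all of $p+T_p$. By periodicity and continuity, $g=P$ on $p+\Gamma$, where $\Gamma$ is the closure of $T_p+2\pi\mathbb Z^n$.

Closed connected subgroups of a torus are subtori. Hence the identity component $W$ of $\Gamma$ is a linear subspace spanned by integer vectors, and it contains $T_p$. Since $p+W\subset M$, a comparison of dimensions gives $W=T_p$. Thus $T_p$ contains a nonzero integer vector, and so $p+T_p\subset M\cap E$. This contradicts the choice of $P$.

Therefore $M$ is curved, and Theorem 3.9 applies. □

For a proper arm with five joints, the number used in [9, Example 4.1(d)], and for fixed $\delta$, the two orders are $\varepsilon^{-1}$ and $\varepsilon^{-2/3}$. The lower bounds concern Algorithm 1 as stated. They do not apply to variants that use the a priori bound $f\ge0$.

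## 5 Outlook

All our estimates are for fixed dimension, and we have not tried to optimize the constants. Numerical experiments would be needed to find the tolerances at which the better exponent outweighs the higher cost of the eigenvalue bounds. In particular, the vertex rule uses $2^n$ Hessians per box, and a cheaper rule of order 4 would be useful.

The proof of the barrier $(n-1)/3$ uses both the convexity of the perturbation and the fixed orientation of the boxes. It does not cover non-convex perturbations, or thin cells aligned with the solution set. Theorem 3.9(iii) suggests asking whether aligned cells can bring the worst-case exponent down to $\max\{n/r,(n-1)/4\}$.

## References

[1] Adjiman, C.S., Dallwig, S., Floudas, C.A., and Neumaier, A.: A global optimization method, αBB, for general twice-differentiable constrained NLPs. I. Theoretical advances, Comput. Chem. Eng., 22, 1137-1158 (1998)

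[2] Akrotirianakis, I.G. and Floudas, C.A.: A new class of improved convex underestimators for twice continuously differentiable constrained NLPs, J. Global Optim., 30, 367-390 (2004)

[3] Androulakis, I.P., Maranas, C.D., and Floudas, C.A.: αBB: A global optimization method for general constrained nonconvex problems, J. Global Optim., 7, 337-363 (1995)

[4] Bachoc, F., Cesari, T., and Gerchinovitz, S.: Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates, arXiv:2102.01977 (2021)

[5] Bompadre, A. and Mitsos, A.: Convergence rate of McCormick relaxations, J. Global Optim., 52, 1-28 (2012)

[6] Burdick, J.W.: On the inverse kinematics of redundant manipulators: characterization of the self-motion manifolds, Proc. IEEE Int. Conf. Robotics and Automation, 264-270 (1989)

[7] Du, K. and Kearfott, R.B.: The cluster problem in multivariate global optimization, J. Global Optim., 5, 253-265 (1994)

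[8] Dym, N.: Quasi branch and bound for smooth global optimization, arXiv:2005.13728 (2020)

[9] Eichfelder, G., Gerlach, T., and Sumi, S.: A modification of the αBB method for box-constrained optimization and an application to inverse kinematics, Preprint M 15/04, Technische Universität Ilmenau (2015)

[10] Evans, L.C. and Gariepy, R.F.: Measure Theory and Fine Properties of Functions, CRC Press, Boca Raton (1992)

[11] Fefferman, C. and Phong, D.H.: On positivity of pseudo-differential operators, Proc. Natl. Acad. Sci. USA, 75, 4673-4674 (1978)

[12] Ghisi, M. and Gobbino, M.: Higher order Glaeser inequalities and optimal regularity of roots of real functions, Ann. Sc. Norm. Super. Pisa Cl. Sci. (5), 12, 1001-1021 (2013)

[13] Hertz, D.: The extreme eigenvalues and stability of real symmetric interval matrices, IEEE Trans. Automat. Control, 37, 532-535 (1992)

[14] Kannan, R. and Barton, P.I.: The cluster problem in constrained global optimization, J. Global Optim., 69, 629-676 (2017)

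[15] Maranas, C.D. and Floudas, C.A.: Global minimum potential energy conformations of small molecules, J. Global Optim., 4, 135-170 (1994)

[16] Novak, E.: Deterministic and Stochastic Error Bounds in Numerical Analysis, Lecture Notes in Mathematics 1349, Springer, Berlin (1988)

[17] Wechsung, A., Schaber, S.D., and Barton, P.I.: The cluster problem revisited, J. Global Optim., 58, 429-438 (2014)

[18] Zhu, Q., Tang, L., and Yang, X.: A modification piecewise convexification method for box-constrained non-convex optimization programs, arXiv:2206.14494 (2022)
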